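# PIECEWISE SMOOTH REGRESSION FOR MARKOV TIME SERIES WITHOUT MIXING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a bounded time series whose (auto-) regression function is smooth apart from jumps across unknown boundaries. For a time-homogeneous Markov chain satisfying Doeblin's condition, the errors of fitted functions on the observed path, together with the entropy of the model, are shown to control their average error after a logarithmic delay. The bound loses only logarithmic factors and involves no mixing rate. Consequently, piecewise Hölder functions with regimes from a Vapnik–Chervonenkis (VC) class can be predicted at the rate for independent data. For autoregression with i.i.d., bounded, centered and nondegenerate noise we obtain a dichotomy. If the noise law has an absolutely continuous component, this rate holds for every VC class. Otherwise there is a VC class for which no predictor is uniformly consistent. For ordinary thresholds, uniform consistency fails exactly when the noise law is singular and has an atom.

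*Key words and phrases:* Doeblin's condition, minimax prediction, nonparametric autoregression, piecewise smoothness, singular noise, threshold model.

## 1. Introduction

Threshold models (Tong (1990)) describe time series whose dynamics change abruptly when the state crosses a boundary. Their simplest nonparametric form is

$$X_{t+1}=\mu(X_t)+z_{t+1},$$

where $\mu$ is piecewise smooth and the $z_t$ are independent with mean zero. Motivated by this model, Truong and Patil (2001) studied wavelet estimators and concluded that neither the jumps nor the dependence slows the rate of convergence. They assumed geometric strong mixing, bounded conditional densities, and a piecewise smooth marginal density that is locally bounded below.

These assumptions concern the law of the series, and so they restrict the unknown $\mu$. Even for uniform noise and a step function, mixing can be arbitrarily slow. One would like to know for which noise distributions the jumps are harmless, uniformly over the class of piecewise smooth functions.

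Earlier work approaches this question from several sides. Grama and Neumann (2006) and Chigansky and Kutoyants (2011) treat smooth and threshold autoregressions with a positive noise density and geometric mixing. Ziemann and Tu (2022) confine the effect of the mixing time to a higher order term. Wang and Tyagi (2026) consider switching systems whose regimes are observed. Mixing can be dispensed with for finite state spaces (Han *et al.* (2023)) and for smooth regression functions (Rakhlin and Sridharan (2014)). Jumps are different, because an arbitrary sequence of inputs can approach a threshold by bisection and force errors indefinitely (Littlestone (1988)).

The closest results come from smoothed online learning, which rules out bisection by requiring every conditional distribution to be spread out; see Haghtalab *et al.* (2021) and, for piecewise affine systems, Block *et al.* (2023). Suppose that all conditional distributions have bounded densities with respect to one unknown measure. Block *et al.* (2024) show that least squares over a VC class then has average prediction error of order $n^{-1/2}$, up to logarithms, and that this is essentially sharp in their setting.

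We show that much more is true for time-homogeneous Markov chains. Only a fixed fraction of the transition law need have a bounded density, and the remainder may be arbitrary. This is Doeblin's condition. Under it, least squares with a logarithmic delay has average prediction error $n^{-1}$, up to logarithms, over bounded VC classes. An aggregated predictor attains $n^{-2r/(2r+d)}$, with no logarithmic loss, for bounded piecewise $r$-smooth functions of $d$ variables. The chain may be reducible, periodic or arbitrarily slow to mix.

For autoregression with bounded, nondegenerate i.i.d. noise we also prove the converse. This determines exactly which noise laws permit uniformly consistent prediction, both for general VC regimes and for ordinary thresholds. Our criterion throughout is prediction error along the observed path.

Section 2 describes the models and estimates, and Section 3 states the results. Section 4 discusses an example. The proofs are in Section 5, with the supporting lemmas proved in the Appendix.

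## 2. Models and estimates

Subsections 2.1 and 2.2 introduce the time series and the function classes. Least squares is described in Subsection 2.3, and the aggregated predictor in Subsection 2.4.

### 2.1 *Markov time series*

Let $W_1,W_2,\ldots$ be a time-homogeneous Markov chain relative to a filtration $(\mathcal F_t)$. Its state space is a Borel set $E\subset\mathbb R^d$, its kernel is $P$, and its initial law is arbitrary. The responses are adapted and satisfy

$$Y_{t+1}=\mu(W_t)+z_{t+1},\qquad \mathrm E(z_{t+1}\mid\mathcal F_t)=0. \tag{2.1}$$

The main example is the autoregression

$$X_{t+1}=\mu(W_t)+z_{t+1},\qquad W_t=(X_t,\ldots,X_{t-d+1}), \tag{2.2}$$

where $z_{t+1}$ has law $\nu$ and is independent of the past. We call $\nu$ *singular* if it is carried by a Lebesgue null set. Discrete laws are singular, and any law with a nonzero absolutely continuous component is not.

### 2.2 *Piecewise smooth functions*

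Fix $r>0$, $B>0$, an integer $N\ge1$, and a class $\mathcal C$ of subsets of $[-2B,2B]^d$. Let $\mathcal P(\mathcal C)$ consist of the functions

$$\mu(x)=\mu_{\iota(x)}(x),\qquad \iota(x)=(1_{A_1}(x),\ldots,1_{A_N}(x)),$$

where $A_1,\ldots,A_N\in\mathcal C$ and each of the $2^N$ pieces $\mu_\iota$ has Hölder norm of order $r$ at most $B$ on the cube. In particular $|\mu|\le B$. Ordinary thresholds correspond to the class $\mathcal C_0$ of half-spaces.

For a uniformly bounded class $\mathcal G$, let $e^{H(\mathcal G,\epsilon)}$ be the supremum, over probability measures $\Pi$, of the number of $L^2(\Pi)$-balls of radius $\epsilon$ needed to cover $\mathcal G$. The centers may be taken to obey the same bound as $\mathcal G$.

We use two standard facts (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.7.1). A bounded VC-subgraph class of dimension at most $V\ge1$ has $H(\mathcal G,\epsilon)\le CV\log(2/\epsilon)$ for $\epsilon\le1$. The Hölder ball has a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/r}$. As usual, suprema and selections over classes are assumed measurable.

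### 2.3 *Least squares estimators*

Given a class $\mathcal S$ of functions bounded by $B$, let $\hat\mu_t$ minimize

$$\sum_{s<t}\{Y_{s+1}-f(W_s)\}^2,\qquad f\in\mathcal S.$$

The fit is used after a delay $L$, so that $Y_{t+L+1}$ is predicted by $\hat\mu_t(W_{t+L})$.

### 2.4 *An aggregated predictor*

An *expert* $e$ is a rule that produces a prediction $e_t\in[-B,B]$ from the data available at time $t$. Given finitely many experts with prior probabilities $w(e)$, let $\tilde\mu_t$ be the average of the $e_t$ with weights proportional to

$$w(e)\exp\Big\{-\sum_{s<t}(Y_{s+1}-e_s)^2/(18B^2)\Big\}.$$

If $|Y_t|\le2B$, then on every path and for every $e$,

$$\sum_{t=1}^n(Y_{t+1}-\tilde\mu_t)^2\le\sum_{t=1}^n(Y_{t+1}-e_t)^2+18B^2\log\{1/w(e)\}. \tag{2.3}$$

This is the usual bound for exp-concave losses (Cesa-Bianchi and Lugosi (2006), Section 3.3).

Our experts record the mistakes of a classification rule, following an idea of Ben-David *et al.* (2009). An expert is specified by a delay $L\in\{1,\ldots,n\}$, sets $T_1,\ldots,T_N\subset\{1,\ldots,n\}$, and $2^N$ functions from a sup-norm net of the Hölder ball with radius $n^{-r/(2r+d)}$. Its prior probability is proportional to $n^{-\sum|T_i|}$.

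For each $i$, the expert gives binary labels to $W_1,W_2,\ldots$ in turn. At time $t$ it selects, by a fixed rule, a member of $\mathcal C$ whose indicator reproduces the labels already given to $W_1,\ldots,W_{t-L}$, or any member if none does. It labels $W_t$ by that indicator and reverses the label if $t\in T_i$. It then predicts with the net function indexed by the $N$ labels.

## 3. Main results

The only assumption on dependence is Doeblin's hypothesis (D); see Doob (1953), Chapter V.

CONDITION 3.1. There are an integer $m\ge1$, a number $0<\eta\le1/2$ and a probability measure $\lambda$ such that $\lambda(A)\le\eta$ implies $P^m(x,A)\le1-\eta$ for all $x$.

The measure $\lambda$ need not be known. Put $L_n=m\lceil4/\eta\rceil\lceil2\log_2n\rceil$, where $n\ge2$.

THEOREM 3.1. *Suppose Condition 3.1 holds. Let $\mathcal G$ be a class of functions bounded by $B$, and let $f_t\in\mathcal G$ be chosen in any $\mathcal F_t$-measurable way. Then, for $L\ge L_n$ and $\epsilon>0$,*

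$$\sum_{t=1}^n\mathrm Ef_t^2(W_{t+L})\le C\log^2n\,\Big[\mathrm E\max_{t\le n}\sum_{s\le t}f_t^2(W_s)+L\{H(\mathcal G,\epsilon)+1\}+n\epsilon^2\log^2n\Big],$$

*where $C$ depends only on $\eta$ and $B$.*

For regression we need one further assumption.

CONDITION 3.2. Model (2.1) holds with $|\mu|\le B$ and $|z_t|\le B$.

THEOREM 3.2. *Suppose Conditions 3.1 and 3.2 hold.*

(i) *For $L\ge L_n$, the least squares estimator satisfies*

$$\frac1n\sum_{t=1}^n\mathrm E(\hat\mu_t-\mu)^2(W_{t+L})\le C\log^2n\,\Big[\inf_{f\in\mathcal S}\|f-\mu\|_\infty^2+\frac{L\{H(\mathcal S,1/n)+\log n\}}n\Big],$$

*where $C$ depends only on $\eta$ and $B$.*

(ii) *Let $E=[-2B,2B]^d$ and $\mu\in\mathcal P(\mathcal C)$, where $\mathcal C$ has VC dimension at most $V\ge1$. Then*

$$\frac1n\sum_{t=1}^n\mathrm E\{\tilde\mu_t-\mu(W_t)\}^2\le C_1n^{-2r/(2r+d)}+C_2\frac{V\log^5n}n.$$

*Here $C_1$ depends only on $r,d,B,N$, and $C_2$ only on $m,\eta,B,N$.*

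We now turn to the autoregression. Define the minimax prediction risk

$$R_n(\nu,\mathcal C)=\inf_{\hat y}\ \sup\ \mathrm E\{\hat y(W_1,\ldots,W_n)-\mu(W_n)\}^2,$$

where the supremum is over $\mu\in\mathcal P(\mathcal C)$ and all stationary solutions of (2.2). Let $\omega(u)=\sup_x\nu[x,x+u]$.

THEOREM 3.3. *Let $\nu$ be a nondegenerate law on $[-B,B]$ with mean zero. Fix any $r>0$, $d\ge1$ and $N\ge1$.*

(i) *The following are equivalent:*

- (a) *$\nu$ is not singular;*
- (b) *$R_n(\nu,\mathcal C)\to0$ for every VC class $\mathcal C$;*
- (c) *$R_n(\nu,\mathcal C)=O(n^{-2r/(2r+d)})$ for every VC class $\mathcal C$.*

*The rate in* (c) *is attained by a predictor that does not depend on $\nu$.*

(ii) *$R_n(\nu,\mathcal C_0)\to0$ if and only if $\nu$ is not singular or has no atoms. If $\nu$ is singular and has an atom, then $\inf_nR_n(\nu,\mathcal C_0)>0$, even when $\mu$ is restricted to functions of the first lag with one threshold and two $C^\infty$ pieces. For every $\nu$ as above,*

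$$R_n(\nu,\mathcal C_0)\le C\Big[n^{-2r/(2r+d)}+\inf_{0<u\le1}\Big\{\omega(u)+\frac{\log(2/u)}n\Big\}\Big]. \tag{3.1}$$

(iii) *For every positive sequence $a_n\to0$ there is such a law $\nu$, without atoms, for which $\limsup_nR_n(\nu,\mathcal C_0)/a_n=\infty$.*

*Remark* 1. (i) Independent designs satisfy Condition 3.1, so the leading rate in Theorem 3.2(ii) is optimal (Stone (1982)).

(ii) For a correctly specified piecewise linear threshold model, Theorem 3.2(i) with $L=L_n$ gives the rate $n^{-1}\log^4n$. If the pieces are fitted by truncated wavelet series or piecewise polynomials of sufficient order at resolution $n^{1/(2r+d)}$, it gives $n^{-2r/(2r+d)}\log^4n$ over $\mathcal P(\mathcal C)$.

(iii) A logarithmic delay is needed in Theorem 3.1. Let $W_1$ be uniform on $[0,1)$. Let $W_{t+1}$ equal $W_t+\sqrt2$ modulo 1 with probability $1/2$, and a fresh uniform variable otherwise. The indicator of the point $W_t+L\sqrt2$ modulo 1 vanishes on the past almost surely, yet equals 1 at $W_{t+L}$ with probability $2^{-L}$.

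(iv) Time homogeneity is also needed. Let the $W_t$ be independent, each uniform on $[0,1]$ with probability $1/2$ and otherwise equal to the $t$-th bisection point of an unknown threshold. Every transition law satisfies the inequality in Condition 3.1 with $\eta=1/3$. For a uniformly distributed threshold, however, the side on which the next bisection point falls cannot be predicted.

(v) The bound (3.1) follows from a routine discretization and is included to complete the characterization. The substance of Theorem 3.3 is that any absolutely continuous component suffices, whatever the rest of the law may be, and that singular laws admit the lower bounds.

## 4. An example and some concluding remarks

Take $d=1$, $B=2$, noise uniform on $[-1,1]$, and $\mu(x)=a\,\mathrm{sign}(x)$. For $0<a<1$, the signs of the series form a two-state chain with autocorrelation $a^u$ at lag $u$. The strong mixing coefficient is therefore at least $a^u/4$, and bounds based on it deteriorate as $a\uparrow1$. The constants in Theorem 3.2 do not depend on $a$.

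For $a>1$ the series never leaves its initial half-line. A stationary solution may then give half its mass to a region that the path never visits. This is why we use prediction error in place of error integrated over the stationary law.

Now vary the noise. Write $U$ for the uniform law and $\mathrm{Ca}$ for the centered Cantor law. For ordinary thresholds, Theorem 3.3 gives the following.

| Noise law | Minimax prediction risk |
|---|---|
| $U$ or $\mathrm{Ca}$ | $O(n^{-2r/(2r+1)})$ |
| $0.99\,\delta_0+0.01\,U$ | $O(n^{-2r/(2r+1)})$ |
| $0.01\,\delta_0+0.99\,\mathrm{Ca}$ | bounded away from zero |
| $\pm1$ with equal probabilities | bounded away from zero |

Without jumps, (2.3) applied to a net of the Hölder ball gives $O(n^{-2r/(2r+1)})$ in every row. In the last two rows, a single jump thus destroys uniform consistency.

Andrews (1984) showed that discrete noise lets an autoregression retain its past in the fine digits of its state. Our lower bounds use those digits to run a bisection. They rely on exact observations and are minimax statements, so they do not rule out consistency at a fixed $\mu$.

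Several questions remain open. We have not determined the exact rate for ordinary thresholds under each singular continuous law. The logarithmic powers are probably not optimal, and the aggregated predictor is not computationally efficient.

## 5. Proofs of the theorems

The symbol $C$ denotes constants that may change from line to line. We write $\Pi h=\int h\,d\Pi$, and $\|\cdot\|$ for the total variation norm.

### 5.1 *Proof of Theorem 3.1*

Put $Q_x=P^L(x,\cdot)$. The following four statements are proved in the Appendix.

First, there is a linear space $\mathcal V$ of finite signed measures, of dimension at most $k\le C\log n$, containing measures $v_x$ such that

$$\|Q_x-v_x\|\le n^{-2},\qquad x\in E. \tag{5.1}$$

We may assume $n\ge2k+1$, since smaller $n$ are covered by enlarging $C$.

Second, for all points $x_1,\ldots,x_n$ and measurable functions $h_t:E\to[0,1]$,

$$\sum_{t=1}^nQ_{x_t}h_t\le1+2k\log(1+2n)\Big\{2+\max_{t\le n}\sum_{s<t}Q_{x_s}h_t\Big\}. \tag{5.2}$$

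Third, there is a probability measure $\Lambda$ such that

$$Q_x(A)\le2k\Lambda(A)+n^{-1}\qquad\text{for all }x\text{ and }A. \tag{5.3}$$

Fourth, if $\mathcal U$ is a uniformly bounded class with $\Lambda u^2\le\epsilon^2$ for all $u\in\mathcal U$, then

$$\mathrm E\sup_{u\in\mathcal U}\sum_{s\le n}u^2(W_s)\le C\big[L\{H(\mathcal U,\epsilon)+1\}+n\epsilon^2\log^2n\big]. \tag{5.4}$$

We also need an elementary maximal bound. Suppose there are at most $e^H$ processes $Z^{(i)}$, and each $\exp Z^{(i)}$ is a supermartingale starting at 1. Then $\Pr(\sup_{i,t}Z_t^{(i)}>x)\le e^{H-x}$, so

$$\mathrm E\sup_{i,t}Z^{(i)}_t\le H+1. \tag{5.5}$$

Write $H=H(\mathcal G,\epsilon)$. Choose an $\epsilon$-net of $\mathcal G$ in $L^2(\Lambda)$ with at most $e^H$ elements, and let $f^*$ be the element nearest to $f$. The class $\mathcal U=\{f-f^*:f\in\mathcal G\}$ has $H(\mathcal U,\epsilon)\le2H$. Denote the corresponding supremum in (5.4) by $S_1$.

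For $0\le h\le1$ we have $Q_xe^{-h}\le\exp(-Q_xh/2)$. Hence

$$\exp\sum_s\{\tfrac12Q_{W_s}h-h(W_{s+L})\}$$

is a supermartingale as $s$ runs through one residue class modulo $L$. Apply (5.5) to $h=(f^*/B)^2$ in each class and add. This gives a variable $S_2$, with $\mathrm ES_2\le2B^2L(H+1)$, such that for all $f$ and $t\le n$,

$$\sum_{s\le t-L}Q_{W_s}f^{*2}\le2\sum_{s\le t}f^{*2}(W_s)+S_2\le4\sum_{s\le t}f^2(W_s)+4S_1+S_2.$$

By (5.3), $Q_x(f-f^*)^2\le2k\epsilon^2+4B^2/n$. Bounding the terms with $s>t-L$ by $B^2$, we obtain

$$\sum_{s<t}Q_{W_s}f^2\le8\sum_{s\le t}f^2(W_s)+8S_1+2S_2+4kn\epsilon^2+(L+8)B^2, \tag{5.6}$$

simultaneously for all $f\in\mathcal G$ and $t\le n$.

The Markov property gives $\mathrm Ef_t^2(W_{t+L})=\mathrm EQ_{W_t}f_t^2$. Apply (5.2) with $x_t=W_t$ and $h_t=f_t^2/B^2$, insert (5.6), and take expectations. This proves Theorem 3.1.

### 5.2 *Proof of Theorem 3.2*

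(i) Define

$$Z_t^\pm(f)=\sum_{s<t}\{\pm4z_{s+1}(f-\mu)(W_s)-(f-\mu)^2(W_s)\}.$$

By Hoeffding's lemma, $\exp\{Z_t^\pm(f)/(8B^2)\}$ is a supermartingale for each fixed $f$. For any $f_0\in\mathcal S$, the definition of $\hat\mu_t$ gives

$$\sum_{s<t}(\hat\mu_t-\mu)^2(W_s)\le3n\|f_0-\mu\|_\infty^2+Z_t^+(\hat\mu_t)+Z_t^-(f_0).$$

Put $H=H(\mathcal S,1/n)$, and let $f^*$ be the nearest element to $f$ in a $1/n$-net of $\mathcal S$ in $L^2(\Lambda)$. Then

$$|Z_t^+(f)-Z_t^+(f^*)|\le8B\sum_{s\le n}|f-f^*|(W_s).$$

The functions $u=|f-f^*|^{1/2}$ satisfy $\Lambda u^2\le1/n$. Their entropy at radius $n^{-1/2}$ is at most $2H$, because $|\sqrt a-\sqrt b|^2\le|a-b|$. Therefore (5.4) and (5.5) yield

$$\mathrm E\max_{t\le n}\sum_{s\le t}(\hat\mu_t-\mu)^2(W_s)\le3n\|f_0-\mu\|_\infty^2+CL(H+\log n).$$

Now apply Theorem 3.1 to the class $\mathcal S-\mu$, with $\epsilon=1/n$.

(ii) We may assume $L_n\le n$. Take $L=L_n$, and let $A_1,\ldots,A_N$ be the true regime sets. Let $\hat A_{it}$ be the set that the rule of Subsection 2.4 selects from the true labels $1_{A_i}(W_s)$, $s\le t$. Let $T_i$ be the set of times $t\le n$ at which $\hat A_{i,t-L}$ misclassifies $W_t$.

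The function $1_{\hat A_{it}}-1_{A_i}$ vanishes at $W_1,\ldots,W_t$. Theorem 3.1 with $\epsilon=n^{-1/2}$ therefore gives

$$\mathrm E|T_i|\le CV\log^4n.$$

Put $\epsilon_n=n^{-r/(2r+d)}$, and obtain $f$ from $\mu$ by replacing each piece with its nearest net element. Then $f$ is nonrandom and $\|f-\mu\|_\infty\le\epsilon_n$. By induction on $t$, the expert $e$ with these net elements, delay $L$ and sets $T_i$ gets every label right. Hence $e_t=f(W_t)$ for all $t\le n$. Moreover,

$$\log\{1/w(e)\}\le C\epsilon_n^{-d/r}+\log n+N+\sum_i|T_i|\log n.$$

This expert depends on the path, which is permitted because (2.3) holds pathwise. Both $\tilde\mu_t$ and $f(W_t)$ are $\mathcal F_t$-measurable. Subtracting $\sum z_{t+1}^2$ from both sides of (2.3) and taking expectations gives

$$\sum_{t\le n}\mathrm E\{\tilde\mu_t-\mu(W_t)\}^2\le n\epsilon_n^2+18B^2\,\mathrm E\log\{1/w(e)\}.$$

This proves (ii).

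### 5.3 *Upper bounds in Theorem 3.3*

For a stationary series, a bound on the average risk gives the same bound at time $n$. Indeed, apply the $t$-th prediction rule to the last $t$ observations, average over $t\le n$, and use Jensen's inequality.

Suppose $\nu$ is not singular. Then $\nu(dz)\ge\varphi(z)\,dz$ for some $0\le\varphi\le1$ with $\int\varphi=c>0$. Whatever $\mu$ is, $P^d(x,\cdot)$ therefore dominates a measure on the cube that has mass $c^d$ and Lebesgue density at most 1.

Let $\lambda$ be uniform on the cube, and put $\eta=c^d/\{2+(4B)^d\}$. If $\lambda(A)\le\eta$, then

$$P^d(x,A^c)\ge c^d-(4B)^d\eta\ge\eta.$$

Thus Condition 3.1 holds uniformly in $\mu$, and Theorem 3.2(ii) shows that (a) implies (c). Clearly (c) implies (b).

To prove (3.1), write a boundary as $a\cdot x=b$, with $\|a\|_\infty=1$ and $|b|\le2dB+1$. Rounding $(a,b)$ to a grid of mesh $u^d$ changes the label of $W_t$ only if

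$$|a\cdot W_t-b|\le Cu^d. \tag{5.7}$$

Let $i$ be the first index with $|a_i|\ge u^{d-i}$. All earlier coefficients are at most $u^{d-i+1}$ in absolute value. Hence (5.7) confines $X_{t-i+1}$ to an interval of length $Cu$ determined by its past, and so has probability at most $C\omega(u)$.

Take as experts all functions with rounded boundaries and pieces from the $\epsilon_n$-net. Their log-cardinality is at most $C\{\epsilon_n^{-d/r}+\log(2/u)\}$, and one of them has mean squared error at most $\epsilon_n^2+C\omega(u)$. Now (2.3) gives (3.1). If $\nu$ has no atoms, then $\omega(u)\to0$ as $u\to0$, so $R_n(\nu,\mathcal C_0)\to0$.

### 5.4 *Lower bounds in Theorem 3.3*

It suffices to use functions of the first lag and a single regime set. The following lemma, proved in Subsection A.4, shows that a smooth function can read and advance a counter through singular noise.

LEMMA 5.1. *Let $\nu$ be singular, $D\subset\mathbb R$ finite and nonempty, $T\ge1$ an integer, and $0<\alpha<1$. There are a compact set $K$ with $\nu(K)\ge1-\alpha$ and positive numbers $\delta,\epsilon_1,\ldots,\epsilon_T$ with $\sum\epsilon_j\le\alpha$ that have the following properties. For $s\in\{-1,1\}^T$, put $\gamma_1=0$ and $\gamma_{j+1}=\gamma_j+s_j\epsilon_j$.*

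(a) *For $j\le T$, the sign of $\gamma_{T+1}-\gamma_j$ is $s_j$, and*

$$\operatorname{dist}(K+D+\gamma_j,\ K+D+\gamma_{j+1})>|\gamma_{T+1}-\gamma_{j+1}|.$$

(b) *The sets $K+D+\gamma$ are disjoint as $\gamma$ ranges over the set $\Gamma$ of all values $\gamma_j(s)$.*

(c) *There is a $C^\infty$ function $g_s$, bounded by $\alpha$ together with its first $\lceil r\rceil$ derivatives, that equals $\gamma_{\min(j+1,T+1)}$ within distance $\delta$ of $K+D+\gamma_j$, for $1\le j\le T+1$.*

We use two counters. One performs the bisection. The other restarts it after a rare run of noise values, which makes a stationary solution available.

*Choice of constants.* Let $\nu$ be carried by a Lebesgue null Borel set $S$. We treat two cases together.

- In the *threshold case*, $\nu$ has an atom $z^\circ$. After a reflection if necessary, there is $z^*<z^\circ$ with $\nu(-\infty,z^*)>0$.
- In the *general case*, choose any $z^*$ with $0<\nu(-\infty,z^*)<1$.

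Call a noise value *low* if it is below $z^*$, and *high* otherwise. Put $p=\nu(\text{low})\nu\{z^\circ\}$ in the threshold case, and $p=\nu(\text{low})\nu(\text{high})$ in the general case.

By Fubini's theorem, $\nu(S+y)=0$ for almost every $y$. Fix $0<J<B/4$ with $\nu(S\pm J)=0$. In the threshold case require also $2J<z^\circ-z^*$. Neither $p$ nor $J$ depends on $n$.

Given $n$, choose $\ell$ with $(n+d)\nu(\text{high})^\ell\le p/8$. Call $t$ a *restart* if $z_t$ is low and is immediately preceded by a run of at least $\ell$ high values. Let $\tau$ be the last restart up to time $n$. Then $\Pr(\tau>-d)\le p/8$.

Choose $T$ so large that, with probability at least $1-p/8$, this restart, its run, and the low value preceding the run all lie in $(n-T,n]$. Put $\alpha_0=p/(24T)$.

*Construction of $\mu$.* Let $D=\{0,J\}$. Inside $S\setminus\{(S+J)\cup(S-J)\}$, choose compact sets $K_0$ of low values and $K_1$ of high values with total mass at least $1-\alpha_0$. Then $K_0+D$ and $K_1+D$ are disjoint. Choose $0<\delta_0\le J/8$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals $i$ within distance $\delta_0$ of $K_i+D$, for $i=0,1$.

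Apply Lemma 5.1 with the set $D$, length $\ell$, and all signs positive. Denote its compact set by $K'$, its offsets by $\rho_1=0,\ldots,\rho_{\ell+1}$, its radius by $\delta_1$, and its function by $g$. Take the tolerance $\alpha$ below $\min(\alpha_0,\delta_0/4)$, and so small that $\chi g$ has Hölder norm at most $B/8$.

After decreasing $\delta_1$, choose a smooth $\chi':\mathbb R\to[0,1]$ that equals 0 within $\delta_1$ of $K'+D+\rho_{\ell+1}$, and equals 1 within $\delta_1$ of $K'+D+\rho_i$ for each $i\le\ell$.

Apply the lemma again, with $D'=D+\{\rho_1,\ldots,\rho_{\ell+1}\}$ and length $T$. This gives $K''$, offsets $\gamma_j$, and functions $g_s$. Take the tolerance below $\min(\alpha_0,\delta_0/4,\delta_1/2)$, and so small that $\chi'g_s$ has Hölder norm at most $B/8$. Put $K=(K_0\cup K_1)\cap K'\cap K''$ and

$$\mu_s=\chi g+\chi'g_s+J1_{A_s},$$

where

$$A_s=\begin{cases}(z^\circ+\gamma_{T+1},\infty)&\text{in the threshold case},\\[2pt] \displaystyle\bigcup_{\gamma\in\Gamma,\ \gamma>\gamma_{T+1}}\{(K\cap K_1)+D'+\gamma\}&\text{in the general case}.\end{cases}$$

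Both pieces of $\mu_s$ are $C^\infty$ and have Hölder norm at most $B/2$. Also $\nu(K)\ge1-3\alpha_0$, so $z^\circ\in K$ in the threshold case.

*The dynamics.* Write

$$X_t=u_t+v_t+Jb_t+z_t,$$

where $u_t$, $v_t$ and $b_t$ are the values of $\chi g$, $\chi'g_s$ and $1_{A_s}$ at $X_{t-1}$. Whenever $z_t\in K$, the construction gives the following rules.

1. If $z_t$ is low, then $u_{t+1}=\rho_1=0$ and $b_{t+1}=0$.
2. If $z_t$ is high and $u_t=\rho_i$, then $u_{t+1}=\rho_{\min(i+1,\ell+1)}$.
3. If $u_t=\rho_{\ell+1}$, then $v_{t+1}=\gamma_1=0$.
4. If $u_t=\rho_i$ with $i\le\ell$, and $v_t=\gamma_j$ with $j\le T$, then $v_{t+1}=\gamma_{j+1}$.

Consider a low value, followed by at least $\ell$ high values and then a low value at time $t$, all in $K$. By rules 1–3, this pattern forces $X_{t+1}=z_{t+1}$ whatever the earlier state was. The pattern has positive probability, so going back to its most recent occurrence defines a stationary solution as a function of the past noise. We use this solution.

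*The risk.* Let $s$ be uniform on $\{-1,1\}^T$ and independent of the noise, and reveal the entire noise sequence to the predictor. Let $\Omega$ be the event on which:

- $\tau\le-d$, and the whole pattern ending at $\tau$ lies in $(n-T,n]$;
- $z_t\in K$ for $n-T<t\le n$;
- $z_{n-1}$ is low, and $z_n$ equals $z^\circ$ in the threshold case or is high in the general case.

This event depends only on the noise, and $\Pr(\Omega)\ge p-3p/8\ge p/2$.

On $\Omega$, no run of $\ell$ high values occurs between $\tau$ and $n-1$, since it would end in a later restart. Hence, for $\tau<t\le n$, the value $u_t$ lies in $\{\rho_1,\ldots,\rho_\ell\}$ and is determined by the noise, while $v_t=\gamma_{t-\tau}$.

We claim that, given the noise, $X_{\tau+j}$ depends only on $s_1,\ldots,s_{j-1}$, for $1\le j\le n-\tau$. This holds for $j=1$. Since $\gamma_{j+1}$ depends only on $s_1,\ldots,s_j$, the induction step requires only that the same be true of $1_{A_s}(X_{\tau+j})$.

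In the threshold case, Lemma 5.1(a) shows that $X_{\tau+j}$ lies on the same side of $z^\circ+\gamma_{T+1}$ as of $z^\circ+\gamma_{j+1}$. In the general case, parts (a) and (b), with rule 1, show that $X_{\tau+j}\in A_s$ exactly when $z_{\tau+j}$ is high and $s_j=-1$. This proves the claim.

Put $c=n-\tau$. All observations come after time $\tau$, so they are conditionally independent of $s_c$. By rule 1, $X_n=\gamma_c+z_n$. In both cases, therefore, $X_n\in A_s$ exactly when $s_c=-1$, and

$$|\mu_s(X_n)-J1\{s_c=-1\}|\le J/8.$$

On $\Omega$, every predictor thus has conditional risk at least $(3J/8)^2$. Its maximum risk over $s$ is consequently at least

$$pJ^2/16. \tag{5.8}$$

In the threshold case this gives the lower bound in (ii), and completes the proof of that part.

*One VC class for all $n$.* In the general case, the sets $A_s$ for a fixed $n$ are nested and lie in a Lebesgue null set $G_n$. Replace $\mu_s(x)$ by $y_n+\mu_s(x-y_n)$, where $|y_n|\le B/4$. This translates the series and the regime sets by $y_n$. From the translated regime sets, delete the null set $\bigcup_{i<n}(G_i+y_i)$.

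The deletion preserves rules 1–4. On $\Omega$, the values $X_t-y_n-z_t$, $\tau<t\le n$, lie in a fixed finite set. By Fubini's theorem, for almost every $y_n$ these $X_t$ almost surely avoid the deleted set. Choose the $y_n$ successively with this property. Then (5.8) remains valid for every $n$.

Let $\mathcal C$ consist of all the resulting sets. Sets belonging to different $n$ are disjoint, and sets belonging to the same $n$ are nested. No two points can be shattered, so $\mathcal C$ has VC dimension at most 1, while $\inf_nR_n(\nu,\mathcal C)>0$. Thus (b) implies (a), and (i) is proved.

*Arbitrarily slow rates.* Let $\nu_j$ be the law of $\sum_{i\le j}\zeta_i\sigma_i$, where the $\sigma_i$ are independent random signs, $\zeta_1=B/2$, and $0<\zeta_{i+1}\le\zeta_i/3$. Let $c_j>0$ be the threshold-case bound (5.8) for $\nu_j$. Choose $n_j>n_{j-1}$ with $a_{n_j}\le c_j/j$, and carry out the construction for $\nu_j$ and $n_j$.

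Here $K$ may be taken finite. The smooth functions in rules 1–4 are constant on neighborhoods of the points where they are used. The sets $K+D'+\gamma_i$, $i\le T$, are at positive distance from the threshold. The proof of (5.8) is therefore unchanged if a sufficiently small independent bounded variable is added to each noise value, with $\Omega$ defined through the unperturbed values.

Choose $\zeta_{j+1}$ so small that $\sum_{i>j}\zeta_i\le2\zeta_{j+1}$ is such a perturbation. The law $\nu$ of the infinite sum has no atoms, and $R_{n_j}(\nu,\mathcal C_0)\ge c_j\ge ja_{n_j}$. This proves (iii) and completes the proof of Theorem 3.3.

## Appendix

Subsections A.1 to A.3 establish (5.1)–(5.4). Subsection A.4 proves Lemma 5.1.

### A.1 *Proof of* (5.1)

The argument is a quantitative form of the quasi-compactness theorem of Yosida and Kakutani (1941).

Let $p(x,y)$ be a jointly measurable density of the part of $P^m(x,\cdot)$ that is absolutely continuous with respect to $\lambda$. The set $\{y:p(x,y)>1/\eta\}$, together with a null set carrying the singular part, has $\lambda$-measure at most $\eta$. Its complement therefore has $P^m(x,\cdot)$-measure at least $\eta$. Consequently

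$$P^m=\eta G+(1-\eta)R,$$

where $G$ and $R$ are Markov kernels and $G$ has density at most $M=\eta^{-2}$.

Let kernels act on signed measures from the right. For any Markov kernel $S$, the density of $SG$ is at most $M$, so its square has $\lambda\otimes\lambda$-integral at most $M$. As an operator on densities in $L^2(\lambda)$, $SG$ thus has Hilbert–Schmidt norm at most $M^{1/2}$. It is therefore within $(M/q)^{1/2}$ in operator norm of an operator of rank at most $q$.

The kernel $G$ maps signed measures of norm at most 1 to densities of $L^2(\lambda)$-norm at most $M^{1/2}$. The $L^1(\lambda)$-norm is at most the $L^2(\lambda)$-norm. Hence, as an operator on signed measures, $GSG$ is within $Mq^{-1/2}$ of an operator of rank at most $q$. Take $q=\lceil16M^2\rceil$, so that this distance is at most $1/4$.

Put $a=\lceil4/\eta\rceil$ and expand $\{\eta G+(1-\eta)R\}^a$. The words with fewer than two factors $G$ have total weight

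$$\{1+(a-1)\eta\}(1-\eta)^{a-1}\le4e^{-3}<1/4.$$

Group the remaining words by the positions of their first two factors $G$. There are at most $a^2$ groups. Each sums to a multiple of $R^i(GR^{i'}G)S'$ with $S'$ a Markov kernel, and the multiples add to at most 1. It follows that

$$P^{ma}=F+\Delta,\qquad \operatorname{rank}F\le a^2q,\qquad\|\Delta\|\le1/2.$$

For $j=\lceil2\log_2n\rceil$, the operator

$$P^{maj}-\Delta^j=\sum_{i=0}^{j-1}\Delta^iFP^{ma(j-1-i)}$$

has rank at most $k=a^2qj$, and $\|\Delta^j\|\le n^{-2}$. Since $maj=L_n$, multiplying on the right by $P^{L-L_n}$ proves (5.1).

### A.2 *Proof of* (5.2)

We use a volume version of the determinant argument of Lai and Wei (1982). A related inequality for absolute values appears in Liu *et al.* (2022).

Write $v_t=v_{x_t}$, so that $0<\|v_t\|\le2$. Let $Z_0$ be the unit ball of $\mathcal V$, and define symmetric convex bodies by

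$$Z_t=Z_{t-1}+\{av_t:|a|\le1\}.$$

Let $\kappa_t$ be the smallest positive number with $v_t\in\kappa_tZ_{t-1}$. Since $Z_0\subset Z_{t-1}$, we have $\kappa_t\le2$.

Fix any Euclidean norm $|\cdot|$ on $\mathcal V$. By symmetry and convexity, the longest chord of $Z_{t-1}$ parallel to $v_t$ passes through the origin, and its length is $2|v_t|/\kappa_t$. Passing to $Z_t$ lengthens each chord in this direction by $2|v_t|$. Therefore

$$\operatorname{vol}(Z_t)\ge(1+\kappa_t)\operatorname{vol}(Z_{t-1}).$$

Now $Z_n\subset(1+2n)Z_0$, and $\kappa\le2\log(1+\kappa)$ on $[0,2]$. Hence

$$\sum_{t\le n}\kappa_t\le2k\log(1+2n). \tag{A.1}$$

By the definition of $\kappa_t$,

$$v_t=\kappa_t\Big(v+\sum_{s<t}a_sv_s\Big),\qquad\|v\|\le1,\quad|a_s|\le1.$$

For $0\le h\le1$, (5.1) gives $|v_sh|\le Q_{x_s}h+n^{-2}$. Thus

$$Q_{x_t}h\le n^{-2}+\kappa_t\Big(2+\sum_{s<t}Q_{x_s}h\Big).$$

Take $h=h_t$, sum over $t$, and use (A.1).

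### A.3 *Proof of* (5.3) *and* (5.4)

Let $k'\le k$ be the dimension of the span of the $v_x$. Choose $x_1,\ldots,x_{k'}$ so that $|\det(v_{x_1},\ldots,v_{x_{k'}})|$ is at least half its supremum. By Cramer's rule, every $v_x$ is a combination of these measures with coefficients in $[-2,2]$. Let $\Lambda$ be the average of the $Q_{x_i}$. Then

$$Q_x(A)\le2k\Lambda(A)+(2k+1)n^{-2},$$

which proves (5.3).

For (5.4), first let $\xi_1,\ldots,\xi_q$ be independent with law $\Lambda$. Put $H=H(\mathcal U,\epsilon)$ and $S=\sup_u\sum_iu^2(\xi_i)$. Symmetrization with independent random signs $\sigma_i$ gives

$$\mathrm ES\le q\epsilon^2+2\mathrm E\sup_u\sum_i\sigma_iu^2(\xi_i).$$

Replace $u$ by a nearest element $u'$ of an empirical $\epsilon$-net. By the Cauchy–Schwarz inequality, the signed sum changes by at most $2(q\epsilon^2S)^{1/2}+q\epsilon^2$. Also $\sum_iu'^4(\xi_i)\le C(S+q\epsilon^2)$. The maximal inequality for finitely many sub-Gaussian variables now gives

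$$\mathrm ES\le3q\epsilon^2+C(q\epsilon^2+H)^{1/2}(\mathrm ES+q\epsilon^2)^{1/2}.$$

Hence

$$\mathrm ES\le C(q\epsilon^2+H). \tag{A.2}$$

We transfer this bound by the rejection coupling of Haghtalab *et al.* (2021), which Block *et al.* (2024) also use to compare norms. Along one residue class modulo $L$, the chain has kernel $Q$. Put $Q'_x=Q_x\wedge2k\Lambda$. By (5.3), $\|Q_x-Q'_x\|\le1/n$.

Generate a step from $x$ as follows. With probability $\|Q_x-Q'_x\|$, sample from the normalized remainder $Q_x-Q'_x$. Otherwise, draw fresh independent proposals from $\Lambda$, accepting each with probability $dQ'_x/d(2k\Lambda)$, and take the first one accepted. The acceptance rate is at least $1/(4k)$. Except with probability at most $2/n$, the new state is therefore among the first $\lceil4k\log n\rceil$ proposals for that step.

A residue class consists of one initial state and at most $n/L$ further states. Apply (A.2) to the proposals for these steps, and bound the initial and exceptional terms by a constant. The class contributes at most

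$$C\{1+H+(n/L)\epsilon^2k\log n\}.$$

Summing over the $L$ classes proves (5.4).

### A.4 *Proof of Lemma 5.1*

Put $q=\lceil r\rceil$. Start with a compact Lebesgue null set $K$ with $\nu(K)\ge1-\alpha/2$. The set $K+D-D$ is also null. By Fubini's theorem,

$$\nu(K+D-D+i\epsilon)=0,\qquad i=1,2, \tag{A.3}$$

for almost every $\epsilon$.

Choose $0<\epsilon_1\le\alpha/4$ satisfying (A.3). Having chosen $\epsilon_j$, replace $K$ by a compact subset that avoids the two sets in (A.3) for $\epsilon=\epsilon_j$, losing mass at most $\alpha/(2T)$. Then

$$\beta_j=\min_{i=1,2}\operatorname{dist}(K+D,\ K+D+i\epsilon_j)$$

satisfies $0<\beta_j\le\epsilon_j$. Later reductions of $K$ can only increase these distances. Choose $\epsilon_{j+1}>0$ satisfying (A.3) and

$$\epsilon_{j+1}\le\min\{\beta_j/16,\ c\alpha\beta_j^q/T\},$$

where $c>0$ is a small constant depending only on $q$.

These choices give $|\gamma_{T+1}-\gamma_{j+1}|\le2\epsilon_{j+1}\le\beta_j/8$, which proves (a).

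Regard the elements of $\Gamma$ as finite sums $\sum s_l\epsilon_l$, padded with zero coefficients. If two of them first differ in the $j$-th coefficient, their difference is within $\beta_j/4$ of $\pm\epsilon_j$ or $\pm2\epsilon_j$. The corresponding translates of $K+D$ are then at distance at least $3\beta_j/4$. This proves (b). Since the $\beta_j$ decrease, it also shows that, for fixed $s$ and $j\le T$, the set $K+D+\gamma_j$ is at distance at least $3\beta_j/4$ from every other set $K+D+\gamma_i$.

By mollifying an indicator, choose $\phi_j\in C^\infty$ that equals 1 within $\beta_j/8$ of $K+D+\gamma_j$, vanishes beyond distance $\beta_j/4$, and has derivatives up to order $q$ bounded by $C\beta_j^{-q}$. Define

$$g_s=\gamma_{T+1}+\sum_{j=1}^T(\gamma_{j+1}-\gamma_{T+1})\phi_j.$$

This function takes the required values, with $\delta=\beta_T/8$. It and its first $q$ derivatives are bounded by

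$$2\epsilon_1+C\sum_{j\le T}\epsilon_{j+1}\beta_j^{-q},$$

which is at most $\alpha$ when $c$ is small enough. This proves (c).
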